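\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CA}{\mathcal A}
\newcommand{\CC}{\mathcal C}
\newcommand{\CD}{\mathcal D}
\newcommand{\CJ}{\mathcal J}
\newcommand{\CK}{\mathcal K}
\newcommand{\CL}{\mathcal L}
\newcommand{\CN}{\mathcal N}
\newcommand{\CS}{\mathcal S}
\newcommand{\ind}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Ass}{Assumption}

\begin{document}

\title{\textbf{Singular Control with Hidden Tipping Points\\ and Delayed Catastrophes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
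A decision maker extracts from reserves that follow a diffusion. He observes nothing when they first fall to an unknown tipping point, and a catastrophe follows after an exponential delay. The resulting singular control problem has three state variables: the reserves, their running minimum, and the legacy, which is the probability that a catastrophe is under way. We assume that the drift is large enough at zero and has slope below the discount rate. The payoff at the catastrophe belongs to a two-parameter family that includes liquidation of the reserves and, for affine drifts, their total loss. For every law of the tipping point, we prove that the value function is the unique regular solution to a Hamilton--Jacobi--Bellman system, that an optimal control exists in the weak sense, and that a control is optimal if and only if it reflects the reserves at a free boundary. This boundary is nonincreasing in the legacy. For some laws, every optimal control answers a run of adverse shocks with a lump-sum extraction that may itself trigger the catastrophe.
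\end{abstract}

\section{Introduction}

The crossing of a tipping point is seldom visible when it happens. An ice sheet, a forest, or a fish population can be committed to collapse long before the collapse is seen. The manager of such a system therefore faces two questions: how much further the stock can safely be drawn down, and whether it has already been drawn down too far. If the stock also fluctuates at random, he cannot put the first question aside by holding it constant, because adverse shocks keep taking it to untried levels.

Delay and noise have so far been studied separately. Liski and Salani\'e \cite{LS} and Guillouet and Martimort \cite{GM} analyze unobserved crossings followed by delayed catastrophes when the stock evolves deterministically. D\'ecamps, Gensbittel, Mariotti, and Villeneuve \cite{DGMV} let the stock follow a diffusion, but assume that the crossing is observed at once. Their problem has two state variables, and they solve it for a concave drift and a tipping point whose law has a decreasing reverse hazard rate.

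This paper treats delay and noise together. A decision maker (dm) extracts from diffusive reserves $X$ by means of a nondecreasing process $L$. A catastrophe occurs an exponential time after $X$ first falls to a random level $Y$, whose law is arbitrary. Besides $X$ and its running minimum $M$, the dm must keep track of the \emph{legacy} $Q$, the probability that the catastrophe has been triggered but has not yet occurred. The legacy grows when $M$ falls and decays in between. The problem is thus three-dimensional and degenerate, and its criterion is not concave in the control.

We make two assumptions. The first is that the slope of the drift is below the discount rate. The second is that the payoff at the catastrophe belongs to a two-parameter family, and that the drift at zero exceeds the interest on that payoff. The family contains the market value of the reserves plus a constant. For affine drifts, it also contains every proportional loss of the reserves, up to total collapse.

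Our first main result, Theorem \ref{T1}, identifies the value function as the unique regular solution to a Hamilton--Jacobi--Bellman (HJB) system. It can be computed with error $\mathcal O(1/n)$ by solving at most $n$ problems in one space dimension, one after the other.

Our second main result, Theorem \ref{T2}, describes all optimal controls. An optimal control exists in the weak sense, and a control is optimal if and only if it reflects $X$ at a free boundary $b(M,Q)$. Whatever the law of $Y$, this boundary is nonincreasing in $Q$: the more likely it is that the damage is done, the less the dm keeps in reserve. Between two record lows he therefore grows more cautious, and he takes lump sums only at record lows.

The difficulty is that what the dm obtains upon returning to the running minimum is an unknown function of the legacy, shaped by the whole lower tail of $Y$. Our proof rests on a single inequality for this function. In the simplest case, it says that the surplus of a dm who has crossed the tipping point, converted into an annuity, is at least that of a dm who has not. By convexity, it need only be checked at zero legacy, where the HJB equation is an ordinary differential equation (ode). We show that it propagates from low to high reserves, both across the atoms of $Y$ and between them. It then forces the marginal value of reserves, suitably normalized, to be monotone in the legacy.

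We draw two consequences. When the payoff at the catastrophe is the market value of the reserves plus a constant and the assumptions of \cite{DGMV} hold, delay strictly lowers the extraction boundary. Moreover, for suitable laws of $Y$, including some with a decreasing reverse hazard rate, a run of adverse shocks leads the dm to give up and to extract a lump sum that may itself trigger the catastrophe. The optimal controls in \cite{DGMV}, by contrast, never jump after time $0$.

\paragraph{Related Literature}

Extraction under an unknown threshold goes back to Kemp \cite{Kemp}; see also Tsur and Zemel \cite{TZ} and Diekert \cite{Diekert}. We take from \cite{LS} the exponential delay, the use of the survival probability as a state variable, and the notion of legacy. The idea that the legacy governs the willingness to experiment is also theirs. We take from \cite{DGMV} the model of the reserves and the role of the running minimum. Their free boundary solves an ode because their problem is stationary between record lows, which ours is not. Our results do not contain theirs, as they allow for a different class of terminal payoffs and obtain a more explicit solution.

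Singular control of a diffusion and its running minimum is also studied by Ferrari and Rodosthenous \cite{FR} and, under time inconsistency, by Dai, Guan, Liang, and Luo \cite{DGLL}. Neither paper involves an unobserved crossing. The one-dimensional benchmark is due to Shreve, Lehoczky, and Gaver \cite{SLG}.

For a fixed running minimum, our problem is a dividend problem with a time-varying discount rate and liquidation value. Moving dividend barriers are constructed by De Angelis and Ekstr\"om \cite{DE} for a finite horizon and by Bandini, De Angelis, Ferrari, and Gozzi \cite{BDFG} for stochastic discounting. The comparative statics of patience are studied by Quah and Strulovici \cite{QS}. In those papers the time dependence is given, whereas here its monotonicity has to be proved. We also use two standard techniques, Markov-chain approximation \cite{KD} and weak compactness of singular controls \cite{HS}. We know of no earlier characterization of optimal extraction under both noise and delay.

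\medskip

Section 2 sets up the model. Section 3 derives the HJB system and a verification lemma. Section 4 solves the problem, and Section 5 concludes. Three technical proofs are in the Appendix.

\section{Problem Formulation}

\paragraph{Reserves and Controls}

The dm discounts at rate $r>0$. Reserves evolve according to
\begin{align}\label{sde}
\mathrm dX_t=\mu(X_t)\dd t+\sigma(X_t)\dd B_t-\mathrm dL_t,\quad X_{0-}=x>0,
\end{align}
and we let $\tau_y:=\inf\{t\ge0:X_t\le y\}$.

\begin{Ass}\label{A1}
The functions $\mu$ and $\sigma$ are Lipschitz and $\CC^1$ on $[0,\infty)$, with Lipschitz derivatives. Moreover, $\sigma>0$ and $\sup\mu'<r$.
\end{Ass}

We extend $\mu$ and $\sigma$ by constants to $(-\infty,0]$, and write $a:=\sigma^2/2$ and $\CL:=a\partial_{xx}+\mu\partial_x$. The function
\[
k(x):=rx-\mu(x)+\mu(0)
\]
is the opportunity cost of holding reserves $x$. It satisfies $k(0)=0$ and $\inf k'>0$.

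An admissible control, written $L\in\CA(x)$, consists of a filtered probability space satisfying the usual conditions, a Brownian motion $B$ for its filtration, and an adapted, nondecreasing, right-continuous process $L$ with $L_{0-}=0$, such that $X_{\tau_0}=0$ on $\{\tau_0<\infty\}$. This is the weak formulation. The control is \emph{strong} if $L$ is adapted to the augmented filtration of $B$. We denote by $L^c$ the continuous part of $L$.

\paragraph{Tipping Points and Delays}

The tipping point $Y$ is a real random variable with an arbitrary law, and we let $F(m):=\PP[Y<m]$. The delay $D$ is exponential with rate $\alpha>0$. The variables $Y$ and $D$ are independent of each other and of the dm's filtration. The catastrophe occurs at time $T:=\tau_Y+D$.

\paragraph{The Terminal Payoff}

Extraction ends at the catastrophe or at depletion, whichever comes first. The dm then receives $U(X_{T\wedge\tau_0})$.

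\begin{Ass}\label{A2}
$U(x)=c+x-\theta k(x)$ for some $\theta\ge0$ and $c\in\RR$ such that $\gamma:=\mu(0)-rc>0$.
\end{Ass}

If $\theta=0$, the dm recovers the reserves together with a fixed gain or loss $c$. If $\mu$ is affine, then $k$ is linear, and $U$ can be any affine function with slope at most $1$ and $rU(0)<\mu(0)$. This includes $U\equiv0$ when $\mu(0)>0$. Assumptions \ref{A1}--\ref{A2} are in force throughout, and we set
\[
\beta:=1+\alpha\theta\ge1,\qquad \overline x:=k^{-1}(\gamma).
\]

\paragraph{The Delayed-Catastrophe Problem}

With the convention that discounted terms vanish at infinite times, the dm's problem is
\begin{align}\label{pb}
\overline V(x):=\sup_{L\in\CA(x)}\EE\left[\int_{[0,T\wedge\tau_0]}\e^{-rt}\dd L_t+\e^{-r(T\wedge\tau_0)}U(X_{T\wedge\tau_0})\right].
\end{align}

\section{Dynamic Programming}

\subsection{A Markovian Formulation}

Let $\CJ:=\{(x,m,q):0<m\le x,\ q\ge0\}$. Given $(x,m,q)\in\CJ$ and $L\in\CA(x)$, set $M_{0-}:=m$, $M_t:=m\wedge\inf_{s\le t}X_s$, and, up to time $\tau_0$,
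\[
P_t:=\e^{-\alpha t}[F(m)+q]+\int_0^t\alpha\e^{-\alpha(t-s)}F(M_s)\dd s,\qquad Q_t:=P_t-F(M_t).
\]
Then $Q\ge0$ and $\mathrm dP_t=-\alpha Q_t\dd t$. In particular, $Q$ decays at rate $\alpha$ as long as $F(M)$ is constant. Define
\begin{align}
\varphi(x,f,q)&:=f[\gamma-k(x)]+q[\gamma-\beta k(x)],\notag\\
J(x,m,q;L)&:=\EE\left[\int_0^{\tau_0}\e^{-rt}\varphi(X_t,F(M_t),Q_t)\dd t\right],\notag\\
V(x,m,q)&:=\sup_{L\in\CA(x)}J(x,m,q;L).\label{V}
\end{align}
These definitions make sense for every nondecreasing left-continuous function $F:(0,\infty)\to[0,1]$. We call any such function a \emph{prior}.

\begin{lemma}\label{bounds}
There is a constant $C_0$, independent of the prior, such that the following holds for all $(x,m,q)\in\CJ$ and $L\in\CA(x)$.
\begin{itemize}
\item[(i)] $\e^{-rt}\EE[X_{t\wedge\tau_0}]\to0$ as $t\to\infty$, and
\[
\EE\left[\int_0^{\tau_0}\e^{-rt}(1+X_t)\dd t+\int_{[0,\tau_0]}\e^{-rt}\dd L_t\right]\le C_0(1+x).
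\]
\item[(ii)] $0\le V(x,m,q)\le\gamma[F(m)+q]/r$.
\item[(iii)] Replacing $(F,q)$ by $(\tilde F,\tilde q)$ changes $J(x,m,q;L)$, and hence $V(x,m,q)$, by at most $C_0(1+x)(\|F-\tilde F\|_\infty+|q-\tilde q|)$.
\end{itemize}
\end{lemma}

\pf Choose $\nu\in(0,r)$ with $\mu'\le\nu$. Because $X_{t\wedge\tau_0}\ge0$ and $L$ is nondecreasing, Gronwall's lemma shows that $X_{t\wedge\tau_0}$ has locally bounded second moments and that $\EE[X_{t\wedge\tau_0}]\le(x+|\mu(0)|/\nu)\e^{\nu t}$. It\^o's formula for $\e^{-rt}X_t$ then bounds the expected discounted extraction by $x+|\mu(0)|/r$. This proves (i). Immediate depletion yields $J=0$, and the integrand in $J$ is at most $\e^{-rt}\gamma P_0$, which gives (ii). Finally, $\varphi$ is linear in $(f,q)$ and $Q$ is linear in $(F,q)$, so that (iii) follows from (i). \done

\begin{proposition}\label{markov}
The payoff of $L\in\CA(x)$ in \eqref{pb} is $x+c+J(x,x,1-F(x);L)$. In particular, $\overline V(x)=x+c+V(x,x,1-F(x))$.
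\end{proposition}

\pf The paths of $X$ are right-continuous and only jump downwards, so they attain their infimum on compact intervals. Hence $\{\tau_Y\le s\}=\{Y\ge M_s\}$. Conditionally on the path of $X$, the probability that $T\le t$, for $t<\tau_0$, is therefore
\[
\int_0^t\alpha\e^{-\alpha(t-s)}[1-F(M_s)]\dd s=1-P_t,
\]
and $T$ has conditional density $\alpha Q_t$ on $[0,\tau_0)$. Apply It\^o's formula to $\e^{-rt}(X_t+c)$ up to time $T\wedge\tau_0$, in the filtration enlarged by $(Y,D)$. By Lemma \ref{bounds}(i) and Assumption \ref{A2}, the payoff of $L$ equals
\[
x+c+\EE\left[\int_0^{T\wedge\tau_0}\e^{-rt}[\gamma-k(X_t)]\dd t-\theta\e^{-rT}k(X_T)\ind_{T<\tau_0}\right].
\]
Integrating out $T$ turns the expectation into
\[
\EE\left[\int_0^{\tau_0}\e^{-rt}\big\{P_t[\gamma-k(X_t)]-\alpha\theta Q_tk(X_t)\big\}\dd t\right],
\]
which is $J(x,x,1-F(x);L)$. \done

Thus $P_t$ is the probability that no catastrophe has occurred by time $t$. It splits into the probability $F(M_t)$ that the tipping point has not been reached and the probability $Q_t$ that the catastrophe is under way. We call $Q_t$ the legacy; the term is used in \cite{LS} for the conditional probability $Q_t/P_t$. The function $V$ measures the surplus over immediate depletion.

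\subsection{The HJB System}

Fix $f\in[0,1]$ and $m\ge0$. For a function $v(x,q)$, let $\CN v:=rv+\alpha qv_q-\varphi(x,f,q)$. As long as $F(M)$ stays equal to $f$, the relevant equation is
\begin{align}\label{HJB}
\min\{\CN v-\CL v,\ v_x\}=0\quad\text{a.e. on }[m,\infty)\times[0,\infty).
\end{align}
We denote by $\CS(f,m)$ the set of solutions $v$ to \eqref{HJB} such that $v$ is locally Lipschitz, $v(\cdot,q)$ is $\CC^1$ with a Lipschitz derivative for each $q$, $v_x=0$ for $x\ge\overline x$, and, for some constant $C$,
\begin{align}\label{growth}
|v|+|v_x|+|v_{xx}|\le C(1+q),\qquad |v_q|\le C(1+x).
\end{align}
We shall repeatedly use the elementary inequality
\begin{align}\label{interp}
\|g'\|_\infty\le2\|g\|_\infty+2\sqrt{\|g\|_\infty\|g''\|_\infty},
\end{align}
valid on any interval of length $1$. It shows that $v_x$ is jointly continuous, with a modulus of continuity that, for bounded $q$, depends only on $C$. As $v_{xx}=0$ a.e.\ on $\{v_x=0\}$, equation \eqref{HJB} implies
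\begin{align}\label{split}
\CN v-\CL v=(\CN v)\ind_{v_x=0}\ge0\quad\text{a.e.}
\end{align}

A Borel function $W$ on $\CJ$ is a \emph{regular solution to the HJB system} if $W(\cdot,m,\cdot)\in\CS(F(m),m)$ for all $m>0$, with a constant $C$ independent of $m$, and if
\begin{align}\label{diag}
W(m,m,p-F(m))=\int_0^mW_x(z,z,p-F(z))\dd z\quad\text{for all }m>0\text{ and }p\ge F(m).
\end{align}
For smooth $F$ and $W$, condition \eqref{diag} says that $W$ vanishes at depletion and that $W_m=F'(m)W_q$ on the diagonal $x=m$. This reflects that a new record low moves probability from $F(M)$ to $Q$ and leaves $P$ unchanged.

\subsection{A Verification Lemma}

\begin{lemma}\label{verif}
Let $v\in\CS(f,m)$, $x>m$, $q\ge0$, and $q_t:=q\e^{-\alpha t}$. Let $L\in\CA(x)$, with its jump at $\tau_m$ truncated so that $X_{\tau_m}=m$. Then, for $t\le\tau_m$,
\begin{align*}
&\e^{-rt}v(X_t,q_t)+\int_0^t\e^{-rs}\varphi(X_s,f,q_s)\dd s\\
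&\qquad=v(x,q)+\int_0^t\e^{-rs}\sigma(X_s)u_s(X_s)\dd B_s-K_t-\Lambda_t,
\end{align*}
where $u_s(z):=v_x(z,q_s)$,
\begin{align}\label{K}
K_t:=\int_0^t\e^{-rs}u_s(X_s)\dd L^c_s+\sum_{0\le s\le t}\e^{-rs}\int_{X_s}^{X_{s-}}u_s(z)\dd z,
\end{align}
and $\Lambda$ is an absolutely continuous process such that
\begin{align}\label{Lambda}
\Lambda_0=0,\qquad0\le\Lambda'_t\le C'\e^{-rt}(1+X_t)\ind_{u_t(X_t)=0}.
\end{align}
Here $C'$ depends only on the constant in \eqref{growth} and on an upper bound for $q$. Moreover,
\begin{align}\label{rep}
v(x,q)=\sup_{L\in\CA(x)}\EE\left[\int_0^{\tau_m}\e^{-rt}\varphi(X_t,f,q_t)\dd t+\e^{-r\tau_m}v(m,q_{\tau_m})\right].
\end{align}
\end{lemma}

\pf Let $\chi$ be a smooth probability density supported in $(0,1)^2$, and write $g^\varepsilon(x,q):=\iint g(x+\varepsilon s,q+\varepsilon s')\chi(s,s')\dd s\dd s'$. Set $\ell:=\CN v-\CL v$. By \eqref{growth}, we have $\CN v^\varepsilon-\CL v^\varepsilon=\ell^\varepsilon+\mathcal O(\varepsilon)$, $v^\varepsilon\to v$, and $v^\varepsilon_x\to v_x$, locally uniformly on $[m,\infty)\times[0,\infty)$.

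Apply It\^o's formula to $v^\varepsilon$. All terms other than $\int_0^t\e^{-rs}\ell^\varepsilon(X_s,q_s)\dd s$ converge in probability, locally uniformly in $t$. Hence so does this term, and we call its limit $\Lambda$. By \eqref{split}, we have $0\le\ell^\varepsilon\le C'(1+x)$, and $\ell^\varepsilon$ vanishes for small $\varepsilon$ at any point where $v_x>0$. Fatou's lemma along an a.s.\ convergent subsequence gives \eqref{Lambda}.

The stochastic integral is bounded in $L^2$, and $K$ and $\Lambda$ are nonnegative. Taking expectations shows that $v(x,q)$ is at least the supremum in \eqref{rep}. For the converse, consider the following strong control, which we call the \emph{$\varepsilon$-rule}: whenever $v_x(X_t,q_t)=0$, extract $\varepsilon\wedge(X_t-m)$, and repeat at once if necessary. The reserves then stay in $[m,x\vee\overline x]$, so that, by \eqref{sde}, only finitely many extractions occur in bounded time. Under this rule $\Lambda=0$. Each extraction starts at a zero of $v_x$, so $v_x\le C(1+q)\varepsilon$ along it. By Lemma \ref{bounds}(i), $\EE[K_{\tau_m}]=\mathcal O(\varepsilon)$, which proves \eqref{rep}. \done

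\begin{lemma}\label{unique}
The HJB system has at most one regular solution.
\end{lemma}

\pf Let $Z$ be the difference of two regular solutions, and fix $p_1\ge1$. Set
\[
d(m):=\max_{F(m)\le p\le p_1}Z(m,m,p-F(m)),\qquad g(z,p):=Z_x(z,z,(p-F(z))^+),
\]
and let $p_m$ attain the maximum. By \eqref{diag}, $d(0+)=0$ and
\[
d(m)-d(m')\le\int_{m'}^mg(z,p_m)\dd z\quad\text{for }0<m'<m.
\]
For $p\in[0,p_1]$, the function $|g|$ is bounded by some $C_1$, and $g$ is continuous in $p$ uniformly in $z$. Hence $d(m)-C_1m$ is nonincreasing, and almost every $m$ is a Lebesgue point of all the functions $g(\cdot,p)$ at once. It follows that $d'(m)\le g(m,p_m)$ a.e.

If $d(m)\ge0$, then \eqref{rep} yields $Z(x,m,p_m-F(m))\le d(m)$ for all $x\ge m$, with equality at $x=m$. Thus $g(m,p_m)\le0$. Therefore $(d^+)'\le0$ a.e. Because $d^+(m)-C_1m$ is nonincreasing, $d^+(m)\le\int_0^m(d^+)'(z)\dd z\le0$. As $p_1$ is arbitrary, $Z\le0$ on the diagonal, and then on $\CJ$ by \eqref{rep}. The same argument applies to $-Z$. \done

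\section{Optimal Resource Extraction}

Section \ref{Saux} solves \eqref{HJB} for a class of boundary data that reproduces itself. Section \ref{Svalue} assembles these solutions into the value function. Sections \ref{Sfree} and \ref{Ssol} study the free boundary and the optimal controls, and Section \ref{Seffects} draws the consequences.

\subsection{An Auxiliary Problem}\label{Saux}

We begin with the stationary case, which is essentially in \cite{SLG}.

\begin{lemma}\label{stat}
Let $\rho\ge r$ and $\kappa>0$. Let $G$ be a $\CC^1$ function on $[m,\infty)$ whose derivative is Lipschitz and vanishes for large $x$, and suppose that $\min\{\rho G-\CL G-\gamma+\kappa k,\,G'\}=0$ a.e. Then $\{G'>0\}=[m,b)$ for some $b\ge m$. Moreover, $\rho G(b)\ge\gamma-\kappa k(b)$, with equality if $b>m$.
\end{lemma}

\pf Where it is positive, $u:=G'$ is $\CC^2$ and solves $au''+(a'+\mu)u'+(\mu'-\rho)u=\kappa k'$. As $\mu'<\rho$ and $k'>0$, it has no positive local maximum in $(m,\infty)$. Hence $u$ vanishes to the right of its first zero $b$. The equation on $(b,\infty)$ gives the inequality. If $b>m$, then $G'(b)=0$ and $G''(b-)\le0$ give the reverse inequality. \done

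If $v\in\CS(f,m)$ and $f>0$, then Lemma \ref{stat} applies to $G=v(\cdot,0)/f$ with $\rho=r$ and $\kappa=1$. Indeed, as $q\to0$ in \eqref{HJB}, we have $qv_q\to0$, while $v_x(\cdot,q)$ converges uniformly and $v_{xx}(\cdot,q)$ converges weakly$^*$.

We now introduce the key inequality. Let
\[
\Xi(G,H):=\beta rG-(r+\alpha)H-(\beta-1)\gamma.
\]
For $f>0$, let $\CD(f)$ be the set of nonnegative, convex, Lipschitz functions $\psi$ on $[0,\infty)$ whose right derivative satisfies $\psi'\le\gamma/(r+\alpha)$ and
\begin{align}\label{key}
\Xi\big(\psi(0)/f,\psi'(0)\big)\le0.
\end{align}
Think of $\psi(q)$ as the dm's surplus when the legacy is $q$. At zero legacy, $G=\psi(0)/f$ is his surplus if the tipping point has not been crossed, and $H=\psi'(0)$ is his surplus if it has. For $\theta=0$, inequality \eqref{key} reads $rG\le(r+\alpha)H$, which is the comparison of annuities mentioned in the Introduction.

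Given $\psi\in\CD(f)$, define
\[
\rho(q):=r+\frac{\alpha\beta q}{f+\beta q},\qquad h(q):=\frac{\gamma(f+q)-r\psi(q)-\alpha q\psi'(q)}{f+\beta q}.
\]
Under the change of variables
\begin{align}\label{change}
q=\e^{-\alpha t},\qquad v(x,q)=\psi(q)+(f+\beta q)\,w(x,t),\qquad t\in\RR,
\end{align}
equation \eqref{HJB} with boundary data $v(m,\cdot)=\psi$ becomes
\begin{align}\label{weq}
\min\big\{\rho(q)w-w_t-\CL w-h(q)+k(x),\ w_x\big\}=0,\qquad w(m,\cdot)=0.
\end{align}
This describes a dm who earns $h-k(X)$ until $\tau_m$ and discounts at the declining rate $\rho$. The next lemma shows that $h$ rises over time, and that \eqref{key} survives an atom of the prior.

\begin{lemma}\label{atom}
Let $\psi\in\CD(f)$.
\begin{itemize}
\item[(i)] The function $h$ is bounded and nonincreasing, $h(0)\le\gamma$, and $h(0)-h(q)=\mathcal O(q)$.
\item[(ii)] For each $\delta>0$, $\psi(\cdot+\delta)\in\CD(f+\delta)$.
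\end{itemize}
\end{lemma}

\pf By convexity, $G(q):=[\psi(q)-q\psi'(q)]/f$ is nonincreasing and $H(q):=\psi'(q)$ is nondecreasing. Hence \eqref{key} implies that $\Xi(G(q),H(q))\le0$ for all $q\ge0$.

(i) A direct computation gives, in the sense of measures,
\[
(f+\beta q)^2\dd h=f\,\Xi(G(q),H(q))\dd q-\alpha q(f+\beta q)\dd\psi'\le0.
\]
The other claims hold because $\psi$ is nonnegative and Lipschitz.

(ii) Only \eqref{key} needs a proof. Write $G=G(\delta)$ and $H=H(\delta)$, so that $\psi(\delta)=fG+\delta H$. The pair $(\psi(\delta)/(f+\delta),\psi'(\delta))$ is a convex combination of $(G,H)$ and $(H,H)$. As $\Xi$ is affine, it suffices to show that $\Xi(H,H)\le0$. If $H\le G$, then $\Xi(H,H)\le\Xi(G,H)\le0$. If $H>G$, then $H>0$ because $\psi(\delta)\ge0$, and so $\Xi(H,H)=(\beta-1)(rH-\gamma)-\alpha H\le0$. \done

\begin{proposition}\label{aux}
Let $f\in(0,1]$, $m\ge0$, and $\psi\in\CD(f)$.
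\begin{itemize}
\item[(i)] There exists $v\in\CS(f,m)$ such that $v(m,\cdot)=\psi$ and $v_x(x,q)/(f+\beta q)$ is nonincreasing in $q$ for each $x$.
\item[(ii)] For each $x\ge m$, $v(x,\cdot)\in\CD(f)$.
\end{itemize}
\end{proposition}

\pf Part (i) is derived from Lemma \ref{atom}(i) in Appendix \ref{Ascheme}. We prove (ii).

The function $v(x,\cdot)$ is Lipschitz by \eqref{growth}, and $v\ge\psi\ge0$. Each payoff in \eqref{rep} is convex in $q$, with slope at most
\[
\EE\left[\int_0^{\tau_m}\gamma\e^{-(r+\alpha)t}\dd t+\e^{-(r+\alpha)\tau_m}\frac{\gamma}{r+\alpha}\right]=\frac{\gamma}{r+\alpha}.
\]
The same therefore holds for $v(x,\cdot)$, and it remains to check \eqref{key}.

Let $G:=v(\cdot,0)/f$, and let $b$ be given by Lemma \ref{stat}. By (i), $v(x,\cdot)=v(b,\cdot)$ for $x\ge b$. We may thus assume that $b>m$ and $x\in[m,b]$. Let $H$ solve the linear problem
\[
\CL H-(r+\alpha)H+\gamma-\beta k=0\ \text{ on }[m,b],\qquad H(m)=\psi'(0),\qquad H'(b)=0.
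\]
In \eqref{rep}, use the control that reflects $X$ at $b$, together with the bound $\psi(q)\ge\psi(0)+q\psi'(0)$. By It\^o's formula for $G$ and $H$, we obtain $v(x,q)\ge fG(x)+qH(x)$. Hence $v_q(x,0+)\ge H(x)$, and it suffices to show that $\zeta:=\Xi(G,H)\le0$ on $[m,b]$.

The odes for $G$ and $H$ give
\[
(\CL-r-\alpha)\zeta=\alpha\beta(\gamma-k-rG).
\]
The right-hand side is nonnegative, because $rG(x)\le rG(b)=\gamma-k(b)\le\gamma-k(x)$. Moreover, $\zeta(m)\le0$ by \eqref{key}, and $\zeta'(b)=0$. At a positive maximum of $\zeta$, necessarily in $(m,b]$, we would have $\zeta'=0$ and $\zeta''\le0$, and hence $(\CL-r-\alpha)\zeta<0$. This is a contradiction. \done

\subsection{The Value Function}\label{Svalue}

Call $F$ a \emph{step prior} if there are $0=y_0<y_1<\dots<y_I<y_{I+1}=\infty$ and $0<f_0<\dots<f_I\le1$ such that $F(m)=f_j$ for $y_j<m\le y_{j+1}$. For such a prior, define $v_j\in\CS(f_j,y_j)$ recursively by Proposition \ref{aux}(i), with boundary data
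\begin{align}\label{rec}
v_0(0,q)=0,\qquad v_j(y_j,q)=v_{j-1}(y_j,q+f_j-f_{j-1}).
\end{align}
This is possible because $0\in\CD(f_0)$ and because, by Proposition \ref{aux}(ii) and Lemma \ref{atom}(ii), the data for $v_j$ belong to $\CD(f_j)$ at every stage.

For an arbitrary prior $F$, the function $F_n:=\max\{\lceil nF\rceil,1\}/n$ is a step prior with at most $n$ values, and $\|F_n-F\|_\infty\le1/n$. We denote its value function by $V^n$.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A2}, the following holds for every prior $F$.
\begin{itemize}
\item[(i)] $V$ is the unique regular solution to the HJB system.
\item[(ii)] $V_x(x,m,q)/[F(m)+\beta q]$ is nonincreasing in $q$ on the set where $F(m)+q>0$. If $F(m)>0$, then $V(x,m,\cdot)\in\CD(F(m))$.
\item[(iii)] For a step prior, $V(x,m,q)=v_j(x,q)$ when $y_j<m\le y_{j+1}$. In general, $|V-V^n|\le C_0(1+x)/n$. The supremum in \eqref{V} is unchanged if it is restricted to strong controls.
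\item[(iv)] Let $(x,m,q)\in\CJ$ and $L\in\CA(x)$. With the convention that $V=0$ at depletion, set
\begin{align*}
S_t&:=\e^{-rt}V(X_t,M_t,Q_t)+\int_0^t\e^{-rs}\varphi(X_s,F(M_s),Q_s)\dd s,\\
u_t(z)&:=V_x\big(z,\,z\wedge M_{t-},\,P_t-F(z\wedge M_{t-})\big).
\end{align*}
Then, for $t\le\tau_0$,
\begin{align}\label{decomp}
S_t=V(x,m,q)+\int_0^t\e^{-rs}\sigma(X_s)u_s(X_s)\dd B_s-K_t-\Lambda_t,
\end{align}
where $K$ is given by \eqref{K}, and $\Lambda$ is absolutely continuous and satisfies \eqref{Lambda}. In particular,
\begin{align}\label{loss}
V(x,m,q)-J(x,m,q;L)=\EE[K_{\tau_0}+\Lambda_{\tau_0}].
\end{align}
\end{itemize}
\end{theorem}

\pf The proof has three steps.

\subparagraph{Step 1} Let $F$ be a step prior, and set $W(x,m,q):=v_j(x,q)$ for $y_j<m\le y_{j+1}$. As long as $M$ stays in $(y_j,y_{j+1}]$, we have $F(M)=f_j$, and $Q$ decays at rate $\alpha$. Apply Lemma \ref{verif} to $v_j$ until $\tau_{y_j}$, then to $v_{j-1}$ until $\tau_{y_{j-1}}$, and so on. Its proof is unchanged when one starts at a stopping time with a bounded random legacy. A jump that crosses some of the levels $y_j$ is split at these levels.

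Because $P$ is continuous, \eqref{rec} says that the switch from $v_j$ to $v_{j-1}$ at $y_j$ leaves the value unchanged. Adding up, we obtain \eqref{decomp} and \eqref{loss} with $W$ in place of $V$. Hence $W\ge V$. Following the $\varepsilon$-rule for each $v_j$ in turn gives a strong control that loses $\mathcal O(\varepsilon)$, so $W=V$. Condition \eqref{diag} follows from \eqref{rec}, and (ii) follows from Proposition \ref{aux}.

\subparagraph{Step 2} The constant in \eqref{growth} can be taken to be the same for all step priors. Indeed, the bounds on $V$ and $V_q$ follow from Lemma \ref{bounds}. By \eqref{split}, they give $|\CL V|\le C(1+q)$ for $x\le\overline x$. As $V_x=0$ for $x\ge\overline x$ and $a$ is bounded away from zero on $[0,\overline x]$, Gronwall's lemma yields the bounds on $V_x$ and $V_{xx}$.

\subparagraph{Step 3} Let $F$ be arbitrary. Lemma \ref{bounds}(iii) and Step 1 give the remaining claims in (iii). By Step 2 and \eqref{interp}, $V$ satisfies \eqref{growth}, and $V^n_x\to V_x$ uniformly in $(x,m)$ and in bounded $q$. For each $m$, the derivatives $V^n_{xx}$ and $V^n_q$ converge weakly$^*$ on compact sets.

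The inequality $\CN V-\CL V\ge0$ therefore passes to the limit. So does the equality on $\{V_x>0\}$, because $V^n_x>0$ on any compact subset of this set when $n$ is large. Condition \eqref{diag} and the monotonicity in (ii) pass to the limit as well. For convex $\psi$, inequality \eqref{key} is equivalent to
\[
\Xi\big(\psi(0)/f,\,[\psi(q)-\psi(0)]/q\big)\le0\quad\text{for all }q>0,
\]
which is preserved under pointwise limits. Together with Lemma \ref{unique}, this proves (i) and (ii).

Finally, write \eqref{decomp} for the prior $F_n$ and a fixed control $L$. We have $|P^n-P|\le1/n$, and thus $u^n_t(z)\to u_t(z)$ uniformly. Hence all terms other than $\Lambda^n$ converge in probability, locally uniformly in time, and so does $\Lambda^n$. Its limit satisfies \eqref{Lambda} by Fatou's lemma, since $\limsup_n\ind_{u^n_t(X_t)=0}\le\ind_{u_t(X_t)=0}$. Taking expectations in \eqref{decomp} at time $t\wedge\tau_0$ and letting $t\to\infty$ gives \eqref{loss}. \done

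In \eqref{loss}, $K$ is the loss from extracting where reserves are worth keeping, and $\Lambda$ is the loss from waiting where they are not.

\subsection{The Free Boundary}\label{Sfree}

For $m>0$ and $q\ge0$ such that $F(m)+q>0$, define
\begin{align}\label{b}
b(m,q):=\min\{x\ge m:V_x(x,m,q)=0\}.
\end{align}
By Theorem \ref{T1}, $b$ is a Borel function, $m\le b(m,q)\le m\vee\overline x$, and $b$ is \emph{nonincreasing in $q$}.

One special case will be useful. Let $V^d(x)$ be the value of \eqref{V} for $F\equiv0$ and $q=1$, that is, for a dm who knows that the catastrophe is under way. If $F(m)=0$, then $V(x,m,q)=qV^d(x)$. By Theorem \ref{T1}(i), $V^d(0+)=0$, and Lemma \ref{stat} applies to $V^d$ on $[0,\infty)$ with $\rho=r+\alpha$ and $\kappa=\beta$. The resulting threshold $b_d$ is positive because $\gamma>0$, and
\begin{align}\label{doomed}
v_d:=\max V^d=\frac{\gamma-\beta k(b_d)}{r+\alpha}>0.
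\end{align}

In general, we do not claim that $V_x$ vanishes everywhere above $b$. The following weaker property, proved in Appendix \ref{Aflat}, is enough to keep optimally controlled reserves below $b$.

\begin{lemma}\label{flat}
Let $F(m)+q>0$ and $x_*>b(m,q)$. Suppose that either $q'>q>0$ or $q'=q=0$. Then there is a nonempty open interval contained in $(m,x_*)$ on which $V_x(\cdot,m,q'')=0$ for all $q''\ge q'$.
\end{lemma}

\subsection{Solution to the Delayed-Catastrophe Problem}\label{Ssol}

We consider initial states $(x,x,q)$ on the diagonal. By Proposition \ref{markov}, problem \eqref{pb} is the case $q=1-F(x)$.

\begin{theorem}\label{T2}
Under Assumptions \ref{A1}--\ref{A2}, let $F$ be any prior, and let the initial state be $(x,x,q)$ with $F(x)+q>0$. Then problem \eqref{V} has an optimal control in the weak formulation. A control $L\in\CA(x)$ is optimal if and only if, almost surely,
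\begin{itemize}
\item[(a)] $X_t\le b(M_t,Q_t)$ for all $t<\tau_0$;
\item[(b)] $\int_0^{\tau_0}\ind_{X_t<b(M_t,Q_t)}\dd L^c_t=0$;
\item[(c)] if $L$ jumps at $t\le\tau_0$, then $X_{t-}=M_{t-}$, and $b(z,P_t-F(z))=z$ for a.e.\ $z\in(X_t,X_{t-})$.
\end{itemize}
The boundary $b$, given by \eqref{b}, is nonincreasing in the legacy.
\end{theorem}

\pf Existence is proved in Appendix \ref{Aexist}, and the last claim was noted above. By \eqref{loss}, $L$ is optimal if and only if $K$ and $\Lambda$ vanish. Observe that $u_t(X_t)=V_x(X_t,M_t,Q_t)$.

\subparagraph{Part I: Sufficiency} Suppose that (a)--(c) hold. As $V_x$ vanishes on the boundary, $K=0$. By (a), \eqref{b}, and \eqref{Lambda}, it remains to show that the set of times at which $X_t=b(M_t,Q_t)$ is Lebesgue-null.

By the occupation formula \cite[Chapter IV, \S7]{Protter}, every semimartingale $A$ satisfies $\int\ind_{A_{t-}=0}\dd[A]^c_t=0$. As $\sigma>0$, it follows that $X$ coincides with any given adapted process of finite variation only on a null set of times. This applies to $M$. For each rational $s$, it also applies on $[s,\tau_0)$ to the process $t\mapsto b(M_s,Q_s\e^{-\alpha(t-s)})$, which is nondecreasing and thus differs from its right-continuous version at countably many times. If $X_t>M_t$, then $M$ is constant on $[s,t]$ for some rational $s<t$, and $b(M_t,Q_t)$ is the value of this last process. Hence $\Lambda=0$.

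\subparagraph{Part II: Necessity of (a)} Suppose that $L$ is optimal. By \eqref{decomp}, $S$ is then a continuous martingale. Almost surely, therefore, it is not strictly decreasing on any interval. We show that every path violating (a) contains such an interval.

Suppose that $X_t>b(M_t,Q_t)$ for some $t<\tau_0$. Write $m:=M_t$ and $f:=F(m)$, and choose $x_*\in(b(m,Q_t),X_t)$. Because the initial state is on the diagonal, there is a last time $g<t$ at which $X_g=m$. On $[g,t]$, we have $M=m$, and $Q$ decays at rate $\alpha$. As $X$ has no upward jumps, the time $s_*:=\inf\{s>g:X_s>x_*\}$ satisfies $s_*<t$.

Apply Lemma \ref{flat} with $q=Q_t$ and $q'=Q_{s_*}$. We obtain an interval $(x_1,x_2)\subset(m,x_*)$ and a Lipschitz function $\nu$ such that $V(z,m,q'')=\nu(q'')$ for all $z\in(x_1,x_2)$ and $q''\ge q'$. By \eqref{HJB},
\[
r\nu(q'')+\alpha q''\nu'(q'')\ge\varphi(x_1,f,q'')\quad\text{for a.e. }q''\ge q'.
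\]
If $q'=0$, letting $q''\to0$ also gives $r\nu(0)\ge\varphi(x_1,f,0)$.

On its way from $m$ to $x_*$, the path visits the midpoint of $(x_1,x_2)$. By right-continuity, it spends a time interval contained in $(g,s_*)$ inside $(x_1,x_2)$. On this interval, $Q\ge q'$, and $S$ is absolutely continuous with
\[
S'_s\le\e^{-rs}[\varphi(X_s,f,Q_s)-\varphi(x_1,f,Q_s)]=-\e^{-rs}(f+\beta Q_s)[k(X_s)-k(x_1)]<0
\]
for a.e.\ $s$. This proves (a).

\subparagraph{Part III: Necessity of (b) and (c)} Since $K=0$ and $V_x>0$ below $b$, condition (b) holds, and $u_t=0$ a.e.\ on $(X_t,X_{t-})$ at every jump time $t$. Suppose that $X_{t-}>M_{t-}=:m$ at such a time. Then $t>0$ and, for $s<t$ close to $t$,
\[
X_s\le b(m,Q_s)\le b(m,Q_{t-}).
\]
Hence $X_{t-}\le b(m,Q_{t-})$, so that $u_t>0$ on $[m,X_{t-})$, a contradiction. Therefore $X_{t-}=M_{t-}$. It follows that $u_t(z)=V_x(z,z,P_t-F(z))$ on $(X_t,X_{t-})$, which gives (c). \done

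The optimal policy thus alternates between two phases. Away from record lows, each instant without a catastrophe is good news. The legacy decays, the boundary moves up, and the dm lets the reserves build up to it. At a new record low, the legacy increases by the probability that the tipping point has just been passed. If this brings the boundary down to the diagonal over a whole range of levels, the dm crosses that range in one lump sum.

\subsection{Two Effects of Delay}\label{Seffects}

\paragraph{Comparison with \cite{DGMV}}

Suppose that $\theta=0$, that $c\ge0$, that $\mu$ is concave and twice differentiable, and that $Y$ takes values in an interval $[0,\overline y]$, on which it has a positive Lipschitz density with $F'/F$ decreasing. These are the assumptions of \cite{DGMV} for $U(x)=x+c$.

Propositions 3, 4, and 6 of that paper then provide a level $\overline m\in(0,\overline x)$ and a boundary $b_\infty$, with $m<b_\infty(m)\le\overline m$ for $m<\overline m$, that solve the problem without delay. For $0<m<\overline m$, reflection at $b_\infty(M)$ is optimal, and the value at $x\ge b_\infty(m)$ is $F(m)[x-b_\infty(m)+\mu(b_\infty(m))/r]$.

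\begin{proposition}\label{compare}
Under these additional assumptions, for all $m\in(0,\overline m)$ and $q\ge0$,
\[
b(m,q)\le b(m,0)<b_\infty(m)\qquad\text{and}\qquad k(b_\infty(m))-k(b(m,0))\le\frac{r\gamma}{r+\alpha}.
\]
In particular, $b(\cdot,0)\to b_\infty$ uniformly on $(0,\overline m)$ as $\alpha\to\infty$.
\end{proposition}

\pf Start from $(\overline x,m,0)$. As in Proposition \ref{markov}, the payoff of a strong control $L$ in \cite{DGMV} is $F(m)(\overline x+c)+J_\infty(L)$, where
\[
J_\infty(L):=\EE\left[\int_0^{\tau_0}\e^{-rt}F(M_t)[\gamma-k(X_t)]\dd t\right].
\]
Hence $\sup_LJ_\infty(L)=F(m)[\gamma-k(b_\infty(m))]/r$. Now,
\[
J(\overline x,m,0;L)-J_\infty(L)=\EE\left[\int_0^{\tau_0}\e^{-rt}Q_t[\gamma-k(X_t)]\dd t\right].
\]
This difference is at most $\gamma F(m)/(r+\alpha)$, because $(r+\alpha)\e^{-rt}Q_t\le-(\e^{-rt}P_t)'$. It is positive for reflection at $b_\infty(M)$, under which $X\le\overline m<\overline x$ and $Q$ becomes positive before $\tau_0$ with positive probability. By Theorem \ref{T1}(iii), therefore,
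\[
0<\frac{rV(\overline x,m,0)}{F(m)}-[\gamma-k(b_\infty(m))]\le\frac{r\gamma}{r+\alpha}.
\]
By Lemma \ref{stat}, $rV(\overline x,m,0)/F(m)\ge\gamma-k(b(m,0))$, with equality unless $b(m,0)=m$. As $m<b_\infty(m)$, both inequalities follow. \done

\paragraph{Giving Up}

We return to Assumptions \ref{A1}--\ref{A2} alone. By \eqref{doomed}, $\gamma-k(b_d)>rv_d$. We can thus choose levels
\[
b_d<z_1<z_2<z_3<x\quad\text{such that}\quad\gamma-k(x)>rv_d.
\]

\begin{proposition}\label{lump}
Given such levels, there exists $\varepsilon>0$ with the following property. If $F(z_3)=1$ and $F(z_2)\le\varepsilon$, then every optimal control for \eqref{pb} satisfies $\PP[0<\tau_{z_2}=\tau_{z_1}<T]>0$.
\end{proposition}

\pf The proof has three steps.

\subparagraph{Step 1} The payoff $J$ is affine in $q$, and its slope is the payoff of the dm who knows that the catastrophe is under way. By Lemma \ref{bounds}(ii),
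\begin{align}\label{upper}
V(m,m,q)\le qv_d+\gamma F(m)/r.
\end{align}
Next, from a state $(m,m,q)$ with $m\ge b_d$, extract down to $b_d$ and reflect there. Then $\gamma-\beta k(X_t)\ge0$, and the flow payoff is at least $P_0\e^{-\alpha t}[\gamma-\beta k(X_t)]$. This control therefore earns at least $[F(m)+q]v_d$.

\subparagraph{Step 2} We claim that $b(m,q)=m$ whenever $m\ge b_d$, $q>0$, and
\begin{align}\label{crit}
\frac{\gamma F(m)}{r}\le\frac{\beta q\,[k(m)-k(b_d)]}{r+\alpha}.
\end{align}
This is clear if $f:=F(m)$ is zero. Otherwise, let $h$ be associated with $\psi:=V(m,m,\cdot)\in\CD(f)$. By \eqref{rep}, for $x'>m$,
\[
V(x',m,q)-\psi(q)\le\sup_L\EE[R(\tau_m)],\quad R(s):=\int_0^s\e^{-rt}(f+\beta q_t)[h(q_t)-k(m)]\dd t.
\]
By Lemma \ref{atom}(i), the integrand can only change sign from negative to positive, so $R\le\max\{0,R(\infty)\}$. Moreover,
\[
R(\infty)=\frac{f[\gamma-k(m)]}{r}+\frac{q[\gamma-\beta k(m)]}{r+\alpha}-\psi(q)\le0,
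\]
by \eqref{crit} and the bound $\psi(q)\ge qv_d$ from Step 1. Hence $V(\cdot,m,q)$ is constant, which proves the claim.

\subparagraph{Step 3} From $(x,x,0)$, reflect at $x$ until $\tau_{z_3}$, and then use the control of Step 1. This earns at least
\[
v_d+\big(1-\EE[\e^{-r\tau_{z_3}}]\big)\left[\frac{\gamma-k(x)}{r}-v_d\right],
\]
which exceeds $v_d$ and does not depend on $F$. Under an optimal control, \eqref{decomp} gives $S_0=V(x,x,0)$. If $\varepsilon$ is small, then \eqref{upper} forces $X_0>z_2$, and so $\tau_{z_2}>0$.

For small $\varepsilon$, Step 2 also gives $b(z,p-F(z))=z$ for all $z\in[z_1,z_2]$ and $p\ge1/2$. As $X$ lies below the uncontrolled diffusion, the event $\{\tau_{z_1}\le\alpha^{-1}\ln2\}$ has positive probability. On this event, $P\ge1/2$ up to time $\tau_{z_1}$, so that $X=M$ on $[\tau_{z_2},\tau_{z_1})$ by Theorem \ref{T2}(a). The set of times at which $X=M$ is null, and hence $\tau_{z_2}=\tau_{z_1}$. Given such a path, $T>\tau_{z_1}$ with probability at least $1/2$. \done

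Proposition \ref{lump} applies, for instance, to the density proportional to $\e^{\lambda y}$ on $[0,z_3]$ with $\lambda$ large, whose reverse hazard rate is decreasing. After a rapid fall in reserves, the dm is so confident that the catastrophe is under way that he takes a lump sum. On the event $\{z_1\le Y<z_2\}$, which has positive probability, it is this lump sum that triggers the catastrophe.

\section{Concluding Remarks}

Under Assumptions \ref{A1}--\ref{A2}, optimal extraction with noise and an exponential delay is described by one boundary, and this boundary is monotone in the legacy for every law of the tipping point. The hazard-rate conditions that are customary in tipping-point models play no part. Their role is taken by inequality \eqref{key}, which the problem itself generates.

Three questions remain open. We have shown that strong controls approach the value, but not that the optimal control is strong or unique. We have not covered terminal payoffs with $U'>1$, which \cite{DGMV} allow; a dm who expects a catastrophe then has a reason to save, and we do not expect the same monotonicity. Finally, for a general law of the delay, the legacy would have to be replaced by the whole history of the running minimum.

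\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\numberwithin{equation}{section}
\setcounter{equation}{0}

\subsection{Proof of Proposition \ref{aux}(i)}\label{Ascheme}

We construct a solution $w$ to \eqref{weq} on $[m,\infty)\times\RR$ such that $w$, $w_x$, and $w_{xx}$ are bounded, $w_x=0$ for $x\ge\overline x$, $w_x$ is nondecreasing in $t$, and $0\le w_t\le C\min\{1,q\}$. The function $v$ in \eqref{change} then has the bounded derivative
\[
v_q=\psi'+\beta w-\frac{f+\beta q}{\alpha q}\,w_t.
\]
It thus extends to $q=0$ and has all the required properties. Below, $C$ denotes constants that do not depend on the mesh.

\subparagraph{Step 1: A Discrete Problem} Freeze $\mu$ and $\sigma$, but not $k$, beyond $(m\vee\overline x)+1$. This will be harmless, as the solution is constant in $x$ there. For small $\eta>0$, let $x_i:=m+i\eta$ and
\[
\lambda_i^\pm:=\frac{a(x_i)}{\eta^2}\pm\frac{\mu(x_i)}{2\eta}>0.
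\]
Choose a time step $\delta$, equal to a small fixed multiple of $\eta^2$, such that $\delta(\lambda_i^++\lambda_j^-+r+\alpha)\le1$ for all $i$ and $j$.

Let $\CK$ be the cone of bounded nondecreasing sequences $z=(z_i)_{i\ge0}$ with $z_0=0$, endowed with the supremum norm. Write $z\preceq z'$ if $z'-z\in\CK$, and let $\nabla_iz:=z_i-z_{i-1}$. For $i\ge1$, define
\begin{align*}
(Az)_i&:=\lambda_i^+\nabla_{i+1}z-\lambda_i^-\nabla_iz,\\
(R_qz)_i&:=z_i+\delta[(Az)_i-\rho(q)z_i],\\
(\Phi_qz)_i&:=(R_qz)_i+\delta[h(q)-k(x_i)],
\end{align*}
and let $(R_qz)_0=(\Phi_qz)_0:=0$. Finally, set $(\Psi_qz)_i:=\max_{0\le j\le i}(\Phi_qz)_j$.

The operator $R_q$ has nonnegative coefficients and norm at most $1-r\delta$, so $\Psi_q$ is a contraction of $\CK$. Let $z^\infty$ be the fixed point of $\Psi_0$. As $h(0)\le\gamma$, we have $\|z^\infty\|\le\gamma/r$. For integers $n\ge\delta^{-2}$, set $q_n:=0$ and $z^n:=z^\infty$. For all other $n\in\mathbb Z$, set $q_n:=\e^{-\alpha n\delta}$ and $z^n:=\Psi_{q_n}z^{n+1}$.

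\subparagraph{Step 2: Monotonicity} The operator $R_q$ maps $\CK$ into itself. Indeed, $(R_qz)_1\ge0$ and, for $i\ge2$,
\[
\nabla_i(R_qz)=[1-\delta(\rho(q)+\lambda_i^-+\lambda_{i-1}^+)]\nabla_iz+\delta\lambda_i^+\nabla_{i+1}z+\delta\lambda_{i-1}^-\nabla_{i-1}z\ge0.
\]
Let $z\preceq z'$ in $\CK$ and $q\ge q'$. As $\rho$ is increasing and $h$ is nonincreasing by Lemma \ref{atom}(i),
\[
\Phi_{q'}z'-\Phi_qz=R_{q'}(z'-z)+\delta[\rho(q)-\rho(q')]z+\delta[h(q')-h(q)]\ind_{i\ge1}\in\CK.
\]
Because $\nabla_i(\Psi_qz)=\big(\min_{j<i}[(\Phi_qz)_i-(\Phi_qz)_j]\big)^+$, it follows that $\Psi_qz\preceq\Psi_{q'}z'$. By backward induction,
\begin{align}\label{order}
0\preceq z^n\preceq z^{n+1}\preceq z^\infty\quad\text{for all }n.
\end{align}

\subparagraph{Step 3: Estimates} Suppose that $\nabla_iz^\infty>0$ for some $i$ with $x_i>\overline x$. Then $z_i^\infty=(\Phi_0z^\infty)_i$, that is,
\[
(Az^\infty)_i=rz_i^\infty-h(0)+k(x_i)>0,
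\]
and hence $\nabla_{i+1}z^\infty>0$. The same then holds at all larger indices. This is impossible, because $Az^\infty$ is bounded and $k$ is not. By \eqref{order}, we conclude that $\nabla_iz^n=0$ for all $n$ whenever $x_i>\overline x$.

Next, we have
\[
\|z^{n+1}-z^n\|\le\|z^{n+2}-z^{n+1}\|+\delta\left\{\frac\gamma r\,[\rho(q_n)-\rho(q_{n+1})]+h(q_{n+1})-h(q_n)\right\}.
\]
Summing and using Lemma \ref{atom}(i) gives
\begin{align}\label{time}
\|z^{n+1}-z^n\|\le C\delta\min\{1,q_n\}.
\end{align}
By construction, for $i\ge1$,
\begin{align}\label{discrete}
\frac{z_i^{n+1}-z_i^n}{\delta}+(Az^{n+1})_i-\rho(q_n)z_i^{n+1}+h(q_n)-k(x_i)\le0,
\end{align}
with equality if $\nabla_iz^n>0$. As $\|A\|\le C/\delta$, \eqref{time} gives $\|Az^{n+1}-Az^n\|\le C$. Hence, for $x_i\le\overline x+1$, we have $(Az^n)_i\le C$, and $(Az^n)_i\ge-C$ if $\nabla_iz^n>0$. If $\nabla_iz^n=0$, then $(Az^n)_i\ge0$. Thus $\|Az^n\|\le C$, and so
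\[
\frac{\nabla_iz^n}{\eta}\le(1+C\eta)\,\frac{\nabla_{i+1}z^n}{\eta}+C\eta.
\]
Iterating downwards from $\overline x$ bounds the first difference quotients in $x$. The bound on $Az^n$ then bounds the second ones.

\subparagraph{Step 4: The Limit} Interpolate the values $z_i^n$ bilinearly between the points $(x_i,n\delta)$. By Step 3, along a sequence $\eta\to0$, the interpolants converge locally uniformly to a function $w$. The difference quotients converge weakly$^*$ to $w_t$, $w_x$, and $w_{xx}$. The convergence to $w_x$ is locally uniform, because the second difference quotients are bounded.

Passing to the limit in \eqref{discrete} gives $\rho w-w_t-\CL w-h+k\ge0$ a.e. On any compact subset of $\{w_x>0\}$, \eqref{discrete} is an equality for small $\eta$, so equality holds a.e.\ on this set. This is \eqref{weq}. The other properties of $w$ follow from \eqref{order} and Step 3. \done

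\subsection{Proof of Lemma \ref{flat}}\label{Aflat}

By Theorem \ref{T1}(ii), it suffices to find an interval on which $V_x(\cdot,m,q')=0$. If $q=0$ or $F(m)=0$, Lemma \ref{stat} provides one. Let then $f:=F(m)>0$ and $q'>q>0$.

Define $w$ by \eqref{change}, with $v=V(\cdot,m,\cdot)$ and $\psi=V(m,m,\cdot)\in\CD(f)$. We regard $\rho$ and $h$ as functions of $t$. Then $\rho$ is strictly decreasing, while $h$ and $u:=w_x$ are nondecreasing in $t$. Let $t'<t_0$ be the times that correspond to $q'$ and $q$. Suppose, for a contradiction, that $u(\cdot,t')$ vanishes on no open subinterval of $(m,x_*)$. The same is then true of $u(\cdot,t)$ for all $t\ge t'$. Let $\mathcal R:=(m,x_*)\times(t',\infty)$.

\subparagraph{Step 1} We show that $w$ solves a linear equation in $\mathcal R$. Let $N:=\rho w-w_t-h+k$. By \eqref{split}, $\CL w=N\ind_{u>0}$ a.e., and $N\ge0$ a.e.\ on $\{u=0\}$. Fix $t>t'$ such that these relations hold, and $w_t(x,t)$ exists, for a.e.\ $x$.

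Because $u$ is nondecreasing in $t$, the function $w_t(\cdot,t)$ is nondecreasing where it is defined. Hence $N(x,t)\ge N(x_0,t)-C(x_0-x)$ for $x<x_0$. Suppose that $u(x_0,t)=0$ and $N(x_0,t)>0$ at some $x_0\in(m,x_*)$. Then $\CL w\ge0$ a.e.\ on a left neighborhood of $x_0$. On this neighborhood, $u\exp(\int\mu/a)$ is nonnegative and nondecreasing, and it vanishes at $x_0$. So $u$ vanishes there, which is excluded. Thus $N=0$ a.e.\ on $\{u=0\}\cap\mathcal R$, and
\begin{align}\label{linear}
w_t+\CL w-\rho w=k-h\quad\text{a.e. in }\mathcal R.
\end{align}

\subparagraph{Step 2} Differentiating \eqref{linear} in $x$ shows that $u$ is a weak solution to
\[
u_t+(au_x+\mu u)_x-\rho u=k'\quad\text{in }\mathcal R.
\]
The coefficients, their derivatives in $x$, and $k'$ are Lipschitz in $\mathcal R$. By interior regularity \cite[Chapter III, \S12]{LSU}, $u$ is a classical solution. Let $\delta:=(t_0-t')/2$, and let a superscript $\delta$ denote a forward shift in time by $\delta$. The function $d:=u^\delta-u\ge0$ satisfies
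\[
d_t+(ad_x+\mu d)_x-\rho^\delta d=(\rho^\delta-\rho)u\le0.
\]
By the strong maximum principle \cite[Chapter 3]{PW}, if $d$ vanished at a point $(x,t)\in\mathcal R$, it would vanish on $(m,x_*)\times[t,\infty)$. So would $u$, because $\rho^\delta<\rho$, and this is excluded. Hence $d>0$ in $\mathcal R$.

\subparagraph{Step 3} The function $\hat w:=w^\delta-w$ vanishes at $x=m$ and is positive in $\mathcal R$, since $\hat w_x=d$. By \eqref{linear},
\[
\hat w_t+\CL\hat w-\rho^\delta\hat w=h-h^\delta+(\rho^\delta-\rho)w\le0\quad\text{a.e. in }\mathcal R.
\]
Hopf's lemma \cite[Chapter 3]{PW} gives $d(m,t)=\hat w_x(m,t)>0$ for $t>t'$. It applies here because its proof only uses comparison with a smooth barrier, which is valid for Lipschitz weak supersolutions.

We have shown that $d(\cdot,t_0-\delta)>0$, and hence $u(\cdot,t_0)>0$, on $[m,x_*)$. This contradicts $b(m,q)<x_*$. \done

\subsection{Existence of an Optimal Control}\label{Aexist}

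By the proof of Theorem \ref{T1}, there is a maximizing sequence $(L^n)$ made of $\varepsilon$-rules for step priors. The associated reserves $X^n$ stay in $[0,x\vee\overline x]$ until depletion. Freeze $\mu$ and $\sigma$ outside this interval, and let $X^n$ run uncontrolled after depletion.

\subparagraph{Step 1} The processes $Z^n:=X^n+L^n$ are continuous, with bounded drift and volatility, and $L_t^n\le\sup_{s\le t}Z_s^n$. Hence $(B^n,Z^n,L^n)$ is tight, for locally uniform convergence of the first two components and vague convergence of the measures $\mathrm dL^n$ on $[0,\infty)$. By Skorokhod's representation theorem, we may assume that a subsequence converges a.s.\ to some $(B,Z,L)$. Let $X:=Z-L$. Then $X^n_t\to X_t$ at each continuity point $t>0$ of $L$.

The martingale properties of $B^n$, of $Z^n-\int\mu(X^n)\dd s$, and of their compensated products pass to the limit. They do so first at times outside the countable set of fixed discontinuities of $L$, and then at all times by right-continuity. Thus, for the usual augmentation of the filtration generated by $(B,Z,L)$, the processes $B$ and $Z-\int\mu(X)\dd s$ are continuous martingales. Their brackets are $t$ and $\int\sigma^2(X)\dd s$, and their covariation is $\int\sigma(X)\dd s$. It follows that $B$ is a Brownian motion and that $X$ solves \eqref{sde}.

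\subparagraph{Step 2} We claim that $M^n_t\to M_t$ at each continuity point $t>0$ of $L$. Convergence on a dense set of times and right-continuity of $X$ give $\limsup_nM^n_t\le M_t$. Conversely, partition $[0,t]$ by continuity points $s_1<\dots<s_I=t$, with $s_0:=0$. For $s\in[s_{i-1},s_i]$, we have $X^n_s\ge X^n_{s_i}-|Z^n_{s_i}-Z^n_s|$. Letting $n\to\infty$ and then refining the partition gives $\liminf_nM^n_t\ge M_t$.

\subparagraph{Step 3} Fix a level $y$. On $\{\tau_y<\infty\}$, the increment $Z_{\tau_y+s}-Z_{\tau_y}$ a.s.\ takes negative values for arbitrarily small $s$, because $\sigma>0$. As $L$ is nondecreasing, $M_t<y$ for all $t>\tau_y$. Since the initial state is on the diagonal, $M$ equals $y$ for at most one instant.

Apply this to $y=0$ and to the countably many discontinuity points of $F$. Almost surely, for a.e.\ $t$, we obtain $\ind_{M^n_t>0}\to\ind_{M_t>0}$ and, if $M_t>0$, $F(M^n_t)\to F(M_t)$ and $Q^n_t\to Q_t$. As $\{t<\tau_0\}=\{M_t>0\}$, dominated convergence gives $J(x,x,q;L^n)\to J(x,x,q;L)$. Truncating the jump of $L$ at $\tau_0$ makes $L$ admissible and does not change its payoff. Hence $L$ is optimal. \done

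\end{document}
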